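# Sufficient summaries of functional data in a mixed-model framework

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $M$ independent random functions on a $d$-dimensional cube are observed at $N$ quasi-uniform points with Gaussian noise of known variance. Their common law is an unknown Gaussian or sub-Gaussian law dominated by a Sobolev kernel of order $k$, and $s=2k/d>1$. Among summaries keeping $K\le cN$ bits, or $K$ basis coefficients, from each curve, the smallest Le Cam deficiency is shown to have exact order $\min\{1,(MN^{1+1/s}K^{-s})^{1/2}\}$. The same formula at $K=N$ gives the order of the distance to a weighted white noise model, and bounds the error of a bias-corrected Gaussian operator likelihood. For fixed $M$, the data can be reduced to size $o(N)$, or treated as functions, without asymptotic loss exactly when $s$ exceeds the golden ratio.

## 1. Introduction

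This paper determines how much of a noisy curve must be kept when the curve is a random effect with unknown law. A functional data analysis usually begins by replacing each curve with a moderate number of basis coefficients [14]. Markussen [12] avoids this step. He models the curves as serially correlated effects, embeds the readings in a function space, and approximates the likelihood by operator calculus. Both approaches alter the statistical experiment. We find the exact order of the resulting error, and one formula covers both cases.

Let $\Omega=[0,1]^d$, and write $f(\mathbf t)=\{f(t_n)\}_{n=1,\dots,N}$ for the readings of a function at points $t_n\in\Omega$. The observations are
$$
y_m=x_m(\mathbf t)+\varepsilon_m\in\mathbb R^N,\qquad m=1,\dots,M. \tag{1}
$$
Here the $x_m$ are independent continuous random functions with common law $\pi$, and the $\varepsilon_m\sim\mathcal N(0,I)$ are independent noise vectors.

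Fix a real number $k>d/2$ and put $s=2k/d$. Let $\mathcal H$ be the Sobolev space $H^k(\Omega)$ with any fixed equivalent Hilbert norm, and let $\mathcal G$ be its reproducing kernel. As in [12], put $R_0=\{\mathcal G(t_n,t_{n'})\}$ and $A_0=I+R_0$. For a finite signed measure $\omega$, let $\|\omega\|_*=\sup\{\omega(f):\|f\|_{\mathcal H}\le1\}$. We use two classes of laws:
$$
\begin{aligned}
\mathcal P_G&:\quad x\text{ is centred Gaussian and }\mathrm E\,\omega(x)^2\le\|\omega\|_*^2\text{ for all }\omega,\\
\mathcal P_S&:\quad \log\mathrm E\,e^{\omega(x)}\le1+\tfrac12\|\omega\|_*^2\text{ for all }\omega.
\end{aligned}
$$
Up to a rescaling of the norm, $\mathcal P_G$ contains the model given by any coercive roughness penalty of order $k$. The class $\mathcal P_S$ also allows smooth mean curves and non-Gaussian effects. Unless otherwise stated, $\pi$ ranges over a class $\mathcal P$ with $\mathcal P_G\subseteq\mathcal P\subseteq\mathcal P_S$.

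The information lost by a statistic $T$ is measured by its deficiency
$$
\delta(T)=\inf_Q\sup_{\pi\in\mathcal P}\|Q\,\mathrm{law}_\pi(T)-\mathrm{law}_\pi(y)\|_{\mathrm{TV}},
$$
where $Q$ runs through Markov kernels. For losses in $[0,1]$, every procedure for inference on $\pi$ can be matched within $\delta(T)$ by one that uses only $T$.

A *summary of size $K$* is a statistic $T=(T_1(y_1),\dots,T_M(y_M))$ of one of two kinds. It is *digital* if each $T_m$ takes at most $2^K$ values, and *linear* if each $T_m$ is linear of rank at most $K$. Our main result is that, for quasi-uniform designs and $K\le cN$, the smallest deficiency of either kind has order
$$
\psi(K)=\min\Big\{1,\big(MN^{1+1/s}K^{-s}\big)^{1/2}\Big\}.
$$
The critical size is therefore
$$
K_*=M^{1/s}N^{1/s+1/s^2}.
$$
This exceeds the effective degrees of freedom, which have order $N^{1/s}$, by a power of $N$. For one curve of Brownian regularity the two numbers are $N^{3/4}$ and $N^{1/2}$. The reason is that high frequencies too weak to be seen on their own can be detected through their correlation with the low frequencies. The lower bound concerns the worst case over $\mathcal P$, and parametric submodels may permit more compression. For $d=k=1$ and equidistant readings, however, it already holds for a differential precision operator with one unknown measurable coefficient.

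For fixed $M$ we have $K_*=o(N)$ exactly when $s>\phi=(1+\sqrt5)/2$. When $s<\phi$, a single curve requires order $N\log N$ bits. We also construct a functional embedding whose Le Cam distance from (1) has order $\psi(N)$.

Hayashi and Tan [9] found the code length of approximately sufficient statistics in regular parametric models. Zhu and Lafferty [18] found the number of bits needed to estimate a fixed function under squared error loss. Burt, Rasmussen and van der Wilk [7] bound the number of features needed to approximate the posterior under a given Gaussian prior. Here the law is unknown and infinite-dimensional, and all decision problems about it must be preserved.

Equivalence with white noise for fixed functions holds above smoothness $d/2$ [5, 15], and fails at Hölder smoothness $1/2$ when $d=1$ [6]. Our sample paths have smoothness just below $k-d/2$, and $s>\phi$ requires only $k-d/2>(\sqrt5-1)d/4\approx0.309d$. Reiß [16] and Holtz [10] passed the fixed-function barrier for Gaussian processes on an interval, assuming smoothness of the volatility or the covariance function. Holtz covers fractional Brownian motion with index above $1/4$, so neither his result nor ours contains the other. Olsen [13] compares Fredholm and matrix likelihoods when the signal covariance is scaled by $1/N$.

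Section 2 collects standard tools. Section 3 treats summaries and Section 4 the embedding. Section 5 gives a bias correction for the operator likelihood, a problem raised in [12].

## 2. Information in the mixed-effects model

A design is *quasi-uniform* if its points are at least $c_0N^{-1/d}$ apart and every point of $\Omega$ is within $C_0N^{-1/d}$ of one of them. Positive constants $c,C$ may change from line to line. They depend only on $d$, $k$, the norm of $\mathcal H$ and, where relevant, $c_0,C_0$. Throughout, $N$ exceeds such a constant, and $D=\lceil N^{1/s}\rceil$.

We use the Bramble–Hilbert lemma [8], combined with the Sobolev embedding, in the following form. If $B\subseteq\Omega$ is a cube of side $h$ and $P_Bf$ is the $L^2(B)$ projection of $f$ on polynomials of degree less than $k$, then
$$
\sup_B|f-P_Bf|\le Ch^{k-d/2}|f|_{H^k(B)}. \tag{2}
$$
Over disjoint cubes, the squared seminorms sum to at most $C\|f\|_{\mathcal H}^2$.

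For a measure $\nu$ on $\Omega$, let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the integral operator with kernel $\mathcal G$ on $L^2(\nu)$. The positive ones have eigenfunctions $f_j\in\mathcal H$ that are orthonormal in $L^2(\nu)$ and orthogonal in $\mathcal H$, with $\|f_j\|_{\mathcal H}^2=1/\lambda_j$. For $\nu_0=\sum_n\delta_{t_n}$ we get the eigenvalues of $R_0$.

**Proposition 1.** *If $\nu(\Omega)=N$, then $\lambda_j\le CNj^{-s}$, and hence $\sum_j\log(1+\lambda_j)\le CD$. Conversely, $\lambda_j\ge cNj^{-s}$ for all $j$ if $\nu$ has density at least a constant times $N$, and for $j\le cN$ if $\nu=\nu_0$ comes from a quasi-uniform design.*

**Proof.** The method is that of [3]. Partition $\Omega$ into cubes of side $h$. The piecewise polynomial projection has rank $p\asymp h^{-d}$. By (2), its error as a map $\mathcal H\to L^2(\nu)$ has squared Hilbert–Schmidt norm at most $CNh^{2k-d}$. Hence $p\lambda_{2p}\le\sum_{j>p}\lambda_j\le CNh^{2k-d}$, which gives the upper bound.

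For the converse take $j\le h^{-d}\le2^dj$. In each cube place a rescaled copy $\chi_i$ of a fixed smooth bump that equals one on the middle half of the cube. For $f=\sum_i\alpha_i\chi_i$ we have $\|f\|_{\mathcal H}^2\le Ch^{d-2k}|\alpha|^2$, by scaling for integer $k$ and by interpolation otherwise. Also $\|f\|_{L^2(\nu)}^2\ge cNh^d|\alpha|^2$. The min–max principle completes the proof. ∎

Write $\mathrm I(\cdot\,;\cdot)$ for mutual information. For a random vector $S$ and independent standard Gaussian noise, Shannon's bound is
$$
\mathrm I(S;S+\sigma\varepsilon)\le\tfrac12\log\det(I+\sigma^{-2}\mathrm E\,SS^\top). \tag{3}
$$
The next proposition bounds a best predictor by the information behind it. The idea is that of Russo and Zou [17], and it is applied to scores in [1, 2].

**Proposition 2.** *(a) Suppose that a random vector $e$ satisfies*
$$
\log\mathrm E\exp\langle g,e\rangle\le1+\tau|g|^2/2\qquad\text{for all }g. \tag{4}
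$$
*Then $\mathrm E\,ee^\top\le7\tau I$, and $\mathrm E|\mathrm E[e|Y]|^2\le2\tau(1+\mathrm I(e;Y))$ for every random element $Y$.*

*(b) Let $u,z$ be linear functions of a centred Gaussian vector $y$, with $\operatorname{Cov}z\le I$. Let $T(y)$ take at most $2^K$ values or be linear of rank at most $K$, where $K\ge1$. Put $\hat z=\mathrm E[z|u,T]$. If $u$ and $z$ are independent, then $\mathrm E[|\hat z|^2\,|\,u]\le4K$. In general, $\mathrm E|\hat z|^2\le4K+\dim u$.*

**Proof.** (a) For $\tau|g|^2=1$ we have $1+\frac12\mathrm E\langle g,e\rangle^2\le\mathrm E\cosh\langle g,e\rangle\le\exp(3/2)$, which proves the first claim. The variational formula for relative entropy gives
$$
\langle g,\mathrm E[e|Y]\rangle\le \mathrm{KL}\big(\mathrm{law}(e|Y)\,\|\,\mathrm{law}(e)\big)+1+\tau|g|^2/2 .
$$
Take $g=\mathrm E[e|Y]/\tau$ and average.

(b) Assume independence first. For digital $T$, apply (a) conditionally on $u$, with information at most $K\log2$. For linear $T$, the vector $\hat z$ is the regression of $z$ on at most $K$ orthonormal Gaussian variables independent of $u$. Each contributes at most one to $\mathrm E|\hat z|^2$. In general, apply these bounds to $z-\mathrm E[z|u]$, and note that likewise $\mathrm E|\mathrm E[z|u]|^2\le\dim u$. ∎

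## 3. Summaries of discrete data

We first bound the loss from rounding and discarding coordinates. Let $o_1,\dots,o_N$ be an orthonormal basis of $\mathbb R^N$, and let $\eta_j\in[0,1]$. For each curve, record $\langle y_m,o_j\rangle$ exactly if $\eta_j=0$, and otherwise round it to a grid of mesh $\eta_j$. Coordinates with $\eta_j=1$ may instead be discarded.

**Proposition 3.** *For every design, the resulting statistic satisfies*
$$
\delta(T)^2\le M\tau\,(1+4\log\det A_0),\qquad \tau=\sup_{\|f\|_{\mathcal H}\le1}\sum_j\eta_j^2\langle f(\mathbf t),o_j\rangle^2 .
$$

**Proof.** Consider one curve, use the coordinates given by the $o_j$, and put $S=x(\mathbf t)$. The density of $y$ relative to the standard Gaussian measure $\gamma$ is
$$
p(y)=\mathrm E_S\exp\big(\langle S,y\rangle-|S|^2/2\big),
$$
so that $\nabla\log p(y)=\mathrm E[S|y]$. Reconstruct the data by sampling from $\gamma$ conditionally on $T$. This kernel does not depend on $\pi$, and it produces the density $\bar p=\mathrm E_\gamma[p|T]$.

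Given $T$, the measure $\gamma$ is a product whose $j$th factor has Poincaré constant at most $\eta_j^2$. For a discarded coordinate this is the Gaussian Poincaré inequality. On an interval of length $\eta$, let $w$ be the mode and use $(f(y)-f(w))^2\le\eta|\int_w^yf'^2|$. The mass beyond any point, on the side away from $w$, is at most $\eta$ times the density at that point. Fubini's theorem then gives $\operatorname{Var}f\le\eta^2\mathrm Ef'^2$.

Since $\mathrm E_\gamma[\sqrt p|T]\le\sqrt{\bar p}$, tensorization of the Poincaré inequality yields
$$
\int(\sqrt p-\sqrt{\bar p})^2d\gamma\le2\,\mathrm E_\gamma\operatorname{Var}_\gamma(\sqrt p\,|T)\le\tfrac12\,\mathrm E\big|\mathrm E[e|y]\big|^2,\qquad e=\{\eta_jS_j\}_j .
$$
The vector $e$ satisfies (4). The first claim of Proposition 2(a), applied to linear functionals of $S$, gives $\mathrm E\,SS^\top\le7R_0$. By its second claim and (3), the right side is at most $\tau(1+\frac12\log\det(I+7R_0))\le\tau(1+4\log\det A_0)$. Squared Hellinger distance is subadditive over the curves and dominates squared total variation. ∎

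The lower bounds come from perturbing a Gaussian covariance. Let $\Sigma$ be positive definite and let $B_1,B_2,\dots$ be finitely many symmetric matrices. Let $\theta$ be a random vector with $\mathrm E\,\theta\theta^\top=I$, and put $B_\theta=\sum_i\theta_iB_i$. The score of one curve has components
$$
Z_i(y_m)=\tfrac12\big(y_m^\top\Sigma^{-1}B_i\Sigma^{-1}y_m-\operatorname{tr}\Sigma^{-1}B_i\big).
$$

**Proposition 4.** *Suppose that the model allows $y_m\sim\mathcal N(0,\Sigma+tB_\theta)$ for all $t\in[0,1]$ and all values of $\theta$. Suppose that, under $\mathcal N(0,\Sigma)$ and for some $\varrho>0$ and $\alpha\in(0,1]$,*

1. *$\operatorname{Var}\theta^\top Z(y_1)\le\varrho^2$ for each value of $\theta$;*
2. *$\mathrm E|Z(y_1)|^2\ge\alpha\varrho^2$;*
3. *$\mathrm E|\mathrm E[\sum_mZ(y_m)|T]|^2\le(\alpha/8)^2M\varrho^2$.*

*Then $\delta(T)\ge(\alpha/64)\min\{\sqrt M\varrho,\alpha/64\}$.*

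**Proof.** Choose $t$ so that $\rho=t\sqrt M\varrho$ equals the stated minimum. Let $P_\theta$ and $P_0$ be the laws of all the data with and without the perturbation, and put $L=dP_\theta/dP_0$. Define
$$
A=t\Sigma^{-1/2}B_\theta\Sigma^{-1/2},\qquad X=t\theta^\top\sum_mZ(y_m),\qquad v=\mathrm E_0X^2=\tfrac M2\operatorname{tr}A^2\le\rho^2 .
$$
Gaussian integration gives $\mathrm E_0LX=v$ and $\mathrm E_0L^2=\det(I-A^2)^{-M/2}\le\exp(v+2v^2)$. Therefore
$$
\mathrm E_0(L-1-X)^2=\mathrm E_0L^2-1-v\le4\rho^4 .
$$
A centred Gaussian quadratic form satisfies $\mathrm E_0X^4\le15v^2$, so Hölder's inequality gives $\mathrm E_0|X|\ge\sqrt v/4\ge v/(4\rho)$. Averaging over $\theta$, we get
$$
\mathrm E_\theta\|P_\theta-P_0\|_1\ge\alpha\rho/4-2\rho^2 .
$$
The likelihood ratio of $T$ is $\mathrm E_0[L|T]$. By the third assumption and $\mathrm E\,\theta\theta^\top=I$, the laws of $T$ satisfy
$$
\mathrm E_\theta\|P_\theta^T-P_0^T\|_1\le\alpha\rho/8+2\rho^2 .
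$$
Kernels contract the $L^1$ norm, so $\|P_\theta-P_0\|_1\le\|P^T_\theta-P^T_0\|_1+4\delta(T)$. Hence $4\delta(T)\ge\alpha\rho/8-4\rho^2\ge\alpha\rho/16$. ∎

**Theorem 1.** *Let the design be quasi-uniform, and let $M\ge1$ and $1\le K\le cN$. Then*
$$
c\,\psi(K)\le\inf_T\delta(T)\le C\,\psi(K),
$$
*whether the infimum is over digital or over linear summaries of size $K$. The upper bound holds for every design. If $M\le D$, the lower bound also holds for every function of all $M$ curves that takes at most $2^{MK}$ values or is linear of rank at most $MK$.*

**Proof.** *Upper bound.* Use the eigenbasis of $R_0$, and let $a_j=CNj^{-s}\ge\lambda_j$. If we keep the first $K$ coordinates, then $\tau\le a_K$, and Propositions 1 and 3 give the linear bound.

For the digital bound we may assume $\psi(K)<1$ and $K\ge C_1D$ with $C_1$ large, since otherwise $\psi(K)\ge c$. We use a product quantizer, as in functional quantization [11]. Put $J=\lfloor c_1K\rfloor$, round coordinate $j\le J$ with mesh $\eta_j=(j/J)^{s/2}$, and discard the others. Then $\tau\le a_J$, so the deficiency is at most $C\psi(K)$.

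It remains to make the range finite. For one curve, the vector $\tilde y=\{\langle y,o_j\rangle/\sqrt{1+a_j}\}_{j\le J}$ satisfies (4) with $\tau=1$. Exponentiating (4) and integrating over $g\sim\mathcal N(0,I/2)$ gives $\mathrm E\exp(|\tilde y|^2/4)\le 2^{J/2}\exp(1)$. Hence $\mathrm P(|\tilde y|^2>8J)\le\exp(1-J)$.

In these coordinates the rounding cells have sides at most one. Those meeting $\{|\tilde y|^2\le8J\}$ thus lie in a ball of radius $4\sqrt J$, whose volume is at most $C^J$. Their number is at most
$$
C^J\prod_{j\le J}\frac{\sqrt{1+a_j}}{\eta_j}\le\exp\big(C(J+D)\big)\le2^K-1
$$
when $c_1$ is small and $C_1$ is large. Merge all other cells into one value. This adds at most $M\exp(1-J)\le CMK^{-s}\le C\psi(K)$ to the deficiency.

*Lower bound.* Let $n=\max\{D,\lceil C_2K\rceil\}$, with $C_2$ chosen below. For $K\le cN$, Proposition 1 gives
$$
a=\tfrac12(\lambda_D\wedge1)\asymp1,\qquad b=\tfrac12(\lambda_{2n}\wedge1)\asymp Nn^{-s}.
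$$
Let $V$ be uniformly distributed on the $n\times D$ matrices with orthonormal columns. The entries of $\theta=\sqrt n\,V$ are uncorrelated with unit variance. Given $V$, take
$$
x=\sqrt a\sum_{j=1}^D\xi_jf_j+\sqrt b\sum_{i=1}^n\zeta_if_{D+i}, \tag{5}
$$
where $\xi,\zeta$ are jointly Gaussian, each standard, with $\operatorname{Cov}(\zeta,\xi)=tV$. Their joint covariance is at most $2I$. Thus $\mathrm E\,\omega(x)^2\le\sum_j\lambda_j\omega(f_j)^2\le\|\omega\|_*^2$, and the law of $x$ belongs to $\mathcal P_G$.

Let $u_m\in\mathbb R^D$ and $z_m\in\mathbb R^n$ be the corresponding coordinates of $y_m$, scaled to unit variance. They have cross-covariance $t\kappa V$, where
$$
\kappa^2=\frac{ab}{(1+a)(1+b)}\asymp Nn^{-s}.
$$
The score is $Z(y_m)=\kappa n^{-1/2}z_mu_m^\top$. The first two conditions of Proposition 4 hold with $\varrho^2=\kappa^2D$ and $\alpha=1$.

Consider $\ell\le D$ curves summarized together by a statistic $T'$ with $\ell K$ bits or rank $\ell K$. Let $z$ be the matrix with columns $z_m$, and $U$ the matrix with rows $u_m^\top$. At $t=0$ these are independent standard Gaussian matrices, and $\mathrm E\|U\|_{\mathrm{op}}^2\le C(\ell+D)\le CD$. Jensen's inequality and Proposition 2(b) give
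$$
\mathrm E\Big|\mathrm E\Big[\sum_mZ(y_m)\Big|T'\Big]\Big|^2\le\frac{\kappa^2}n\,\mathrm E\Big(\|U\|^2_{\mathrm{op}}\,\big\|\mathrm E[z|U,T']\big\|^2_{\mathrm{HS}}\Big)\le C\,\frac Kn\,\ell\varrho^2 .
$$
For separate summaries take $\ell=1$ and add the independent centred contributions. For a joint summary take $\ell=M$. In both cases the third condition holds when $C_2$ is large. Hence $\delta(T)^2\ge c\min\{1,MDNn^{-s}\}$. This is at least $c\psi(K)^2$, both when $n\asymp K$ and when $n=D$. ∎

**Corollary 1.** *For quasi-uniform designs and $K\le cN$, summaries of size $K$ with $\delta(T)\to0$ exist if and only if $K/K_*\to\infty$. For fixed $M$, such summaries of size $o(N)$ exist if and only if $s>\phi$.*

**Proof.** We have $\psi(K)=\min\{1,(K_*/K)^{s/2}\}$, and $1/s+1/s^2<1$ is equivalent to $s>\phi$. ∎

Below the golden ratio, even a bounded number of bits per reading is insufficient.

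**Theorem 2.** *Let $M=1$ and $1<s<\phi$, and let the designs be quasi-uniform. There are digital summaries of size $CN\log N$ with $\delta(T)\to0$. All digital summaries of size at most $cN\log N$ have $\delta(T)\to1$.*

**Proof.** Round each reading with mesh $N^{-2}$, and merge all outcomes with $\max_n|y_n|>N$. The first claim follows from Proposition 3, since $\tau\le CN^{-3}$ and $\mathrm E|y|^2\le CN$.

For the second claim use (5) with $n=\lfloor cN\rfloor$ and $\zeta=V\xi/(3\sqrt n)$, where $V$ now has independent standard normal entries. Given $V$, the law of $x$ is in $\mathcal P_G$ whenever $\|V\|_{\mathrm{op}}\le3\sqrt n$, an event whose probability tends to one. Apart from pure noise, the data are
$$
u=\sqrt a\,\xi+\varepsilon',\qquad z=\beta V\xi+\varepsilon'',\qquad\beta^2=b/(9n).
$$
Consider the problem of choosing unit vectors $\tilde u,\tilde z$ from the data so that $\tilde z^\top V\tilde u$ is large. Given $\xi$ and the data, $V$ is Gaussian with mean $\beta z\xi^\top/(1+\beta^2|\xi|^2)$ and covariance at most $I$. Uniformly over decision rules,
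$$
\tilde z^\top V\tilde u=\frac{\beta\langle\tilde z,z\rangle\langle\tilde u,\xi\rangle}{1+\beta^2|\xi|^2}+O_P(1).
$$

Given $(\xi,u)$, we have $z\sim\mathcal N(0,(1+\beta^2|\xi|^2)I)$. Consequently $z/|z|$ is uniform on the sphere. Also, given the data, the component of $\xi$ orthogonal to $u$ is rotationally invariant in $u^\perp$. Its length is $O_P(\sqrt D)$, so it contributes $O_P(1)$ to $\langle\tilde u,\xi\rangle$.

Furthermore, $\langle\xi,u\rangle/|u|=\sqrt{aD/(1+a)}+O_P(1)$ and $\beta^2|\xi|^2=O_P(N^{1/s-s})$. The number
$$
\rho=\beta\sqrt{naD/(1+a)}\asymp N^{(1-s+1/s)/2}
$$
grows as a power of $N$, because $s<\phi$. Hence, for some $\epsilon>0$,
$$
\tilde z^\top V\tilde u/\rho=\cos(\tilde u,u)\cos(\tilde z,z)+O_P(N^{-2\epsilon}).
$$

Call the decision a success if the left side exceeds $1-N^{-\epsilon}$. With the full data both cosines can be made one, and the success probability tends to one. A nonrandomized rule based on $K$ bits has at most $2^K$ values of $\tilde z$. Outside an event of vanishing probability, success requires $|\cos(\tilde z,z)|\ge1-2N^{-\epsilon}$. A union bound over spherical caps shows that this has probability at most $2^K(CN^{-\epsilon})^{(n-1)/2}$, which tends to zero for $K\le cN\log N$. Randomized rules are mixtures of nonrandomized ones. Thus $\delta(T)\to1$. ∎

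### 3.1. A model given by a differential operator

The laws (5) need not have differential precision operators. We next show that the lower bound also holds in the Brownian example of [12], once its coefficient is allowed to vary. Let $d=k=1$ and $t_n=(2n-1)/(2N)$, and let $\mathcal P_B$ consist of the laws of
$$
x(t)=\int_0^t\sqrt{v(t')}\,dW(t'),\qquad v\text{ measurable},\quad\tfrac12\le v\le2,
$$
where $W$ is a Brownian motion. The precision operator is $-\partial_tv^{-1}\partial_t$. For $\mathcal G(t,t')=2(1+t\wedge t')$ we have $\mathcal P_B\subset\mathcal P_G$.

**Theorem 3.** *Let $\mathcal P=\mathcal P_B$, $M\ge1$ and $1\le K\le cN$. The smallest deficiency of a digital summary of size $K$, and that of a linear one, both have exact order $\min\{1,M^{1/2}N^{3/4}/K\}$.*

**Proof.** The upper bound follows from Theorem 1. For the lower bound we verify the conditions of Proposition 4.

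*The perturbation.* Let $J=\lceil C_3\max\{K,\sqrt N\}\rceil$ and $q=\lfloor N/(3J)\rfloor\ge1$. Choose $J$ adjacent blocks of $q$ indices in $[N/4,3N/4]$. Let $h^i_n$ be one quarter of the distance from $n$ to the nearest index outside block $i$. These vectors have a common norm $|h|$, with $|h|^2\asymp q^3$. Put $H=\sum_i\theta_ih^i$, with independent random signs $\theta_i$.

Take $v=2$ on $[0,t_1]$, $v=1+t(H_n-H_{n-1})$ on $(t_{n-1},t_n]$ for $n\ge2$, and $v=1$ after $t_N$. Here $t\in[0,1]$ is the size of the perturbation. The covariance of one observed curve $y$ is $\Sigma+tB_\theta$, where
$$
\Sigma=I+FF^\top,\qquad F_{nj}=N^{-1/2}1_{j\le n},\qquad(B_\theta)_{nj}=H_{n\wedge j}/N .
$$
Put $r=\Sigma^{-1}y$ and $w=F^\top r$. Then $\operatorname{Cov}r\le I$, and $\theta^\top Z$ is the centred version of
$$
\frac1{\sqrt N}\sum_nH_nr_nw_n-\frac1{2N}\sum_nH_nr_n^2 . \tag{6}
$$
By Proposition 1,
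$$
\|F^\top\Sigma^{-1/2}\|^2_{\mathrm{HS}}=\operatorname{tr}(I-\Sigma^{-1})\le\log\det\Sigma\le C\sqrt N. \tag{7}
$$
A quadratic form in a centred Gaussian vector with covariance at most $I$ has variance at most twice the sum of its squared coefficients. Apply this to the first term of (6) as a form in $\Sigma^{-1/2}y$, and to the second as a form in $r$. Since $|H_n|\le q$, the first condition holds with $\varrho^2=Cq^2/\sqrt N$.

*The size of $w_n$.* We claim that $\operatorname{Var}w_n\asymp N^{-1/2}$ for $N/4\le n\le3N/4$. With $F_n$ the $n$th column of $F$,
$$
\operatorname{Var}w_n=F_n^\top\Sigma^{-1}F_n=\min_a\big\{|a|^2+|Fa-F_n|^2\big\}.
$$
Let $p=\lceil\sqrt N\rceil$. Taking $a=1/p$ on $\{n,\dots,n+p-1\}$ and zero elsewhere gives the upper bound $1/p+p/N$. Conversely, suppose $|a|^2\le1/(8p)$ and put $g=Fa-F_n$. For $1\le j\le p$,
$$
\sqrt N\,(g_{n-j}-g_{n+j-1})\ge1-\sqrt{2p}\,|a|\ge\tfrac12 .
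$$
Thus $|g|^2\ge p/(8N)$, and the claim follows.

*The main part of the score.* Divide the blocks into groups of $\ell$ consecutive blocks, the last group possibly shorter. Let $u_i$ be the value of $w$ at the first index of the group containing block $i$. Let $u$ be the vector of these values, one per group. Put $z_i=\langle h^i,r\rangle/|h|$, so that $\operatorname{Cov}z\le I$. From (6),
$$
Z_i=Z_i'+Z_i'',\qquad Z_i'=N^{-1/2}|h|\,(u_iz_i-\mathrm E\,u_iz_i).
$$
Here $Z_i''$ is a centred quadratic form in $r$ with at most $\ell q^2$ nonzero coefficients, each bounded by $q/N$. Hence
$$
\mathrm E|Z''|^2\le2J\ell q^4/N^2\le C\varrho^2\,\ell\sqrt N/J . \tag{8}
$$
By (7), $\sum_i\operatorname{Var}z_i\ge J-C\sqrt N\ge J/2$. Centred jointly Gaussian variables satisfy $\operatorname{Var}(u_iz_i)\ge\operatorname{Var}u_i\operatorname{Var}z_i$. Since $Jq\asymp N$, we get $\mathrm E|Z'|^2\ge c\varrho^2$, with $c$ independent of $\ell$ and $C_3$.

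*The part retained by a summary.* Let $T_m$ summarize this curve, and put $\hat z=\mathrm E[z|u,T_m]$. The Cauchy–Schwarz and Jensen inequalities give
$$
\mathrm E\,u_i^2\hat z_i^2\le(\mathrm E\,u_i^4z_i^2)^{1/2}(\mathrm E\,\hat z_i^2)^{1/2}\le CN^{-1/2}(\mathrm E\,\hat z_i^2)^{1/2}.
$$
Proposition 2(b) gives $\mathrm E|\hat z|^2\le5K+J/\ell$. Therefore
$$
\mathrm E|\mathrm E[Z'|T_m]|^2\le\frac{|h|^2}N\sum_i\mathrm E\,u_i^2\hat z_i^2\le C\varrho^2\Big(\frac KJ+\frac1\ell\Big)^{1/2}. \tag{9}
$$
Choose first $\ell$ and then $C_3$ large. By (8) and (9), the second and third conditions hold with a fixed $\alpha>0$. Finally, $\varrho\asymp N^{3/4}/J$. ∎

**Remark.** Means over $K$ nearly equal consecutive bins attain this order, since they have $\tau\le CN/K^2$ in Proposition 3.

## 4. Functional embedding of scattered data

The embedding in [12] uses interpolation and a weight function built from the local spacings. We need a version that is isometric and has approximation order $k$. For a weight function $\mu$, write $\|\cdot\|_\mu$ for the norm of $L^2(\mu)=L^2(\Omega,\mu(t)dt)$.

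**Proposition 5.** *For a quasi-uniform design there are a weight $\mu$, with $cN\le\mu\le CN$ and $\int\mu=N$, and a linear isometry $\mathscr E:\mathbb R^N\to L^2(\mu)$ such that*
$$
\|f-\mathscr Ef(\mathbf t)\|_\mu^2\le CN^{1-s}\|f\|^2_{\mathcal H}. \tag{10}
$$

**Proof.** Put $p=\lceil k\rceil-1$. By equivalence of norms on polynomials, there is an $\eta>0$ such that no nonzero polynomial of degree at most $2p$ vanishes on an $\eta$-net of the unit cube. Partition $\Omega$ into cubes of side $h\asymp N^{-1/d}$. Take $h$ large enough that the design points in each cube form an $\eta$-net $X$ after rescaling. Each such net has at most $n_0$ points, for a constant $n_0$.

We claim that there is an $L$ such that every such $X$ admits a function $w$ with $1/L\le w\le L$ and
$$
\int Pw=\sum_{t\in X}P(t)\qquad\text{whenever }\deg P\le2p .
$$
If this fails for some $L$, separation from a compact convex set gives $X$ and $P$ with $\sup|P|=1$ and $\sum_XP>L\int P_+-L^{-1}\int P_-$. Let $L\to\infty$ along a subsequence on which $P$ and $X$ converge, counting points with multiplicity. In the limit $P\le0$ and $\sum_XP\ge0$. Then $P$ vanishes on an $\eta$-net, a contradiction.

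On each cube $B$, let $\mu$ be $h^{-d}$ times the rescaled $w$. For polynomials of degree at most $p$, the map from the readings in $B$ to the polynomial in $L^2(B,\mu)$ is now an isometry. Extend it to an isometry on all vectors of readings in $B$, and let $\mathscr E$ be the direct sum. On $B$ the error in (10) has norm at most $2\sqrt{n_0}\sup_B|f-P_Bf|$. Squaring, summing and using (2) proves (10). ∎

The usual comparison of two noisy signals uses the mean squared norm of their difference. The next bound uses its largest directional scale, multiplied by a log determinant. The interpolation in the proof is of the kind used to compare Fokker–Planck equations [4].

**Proposition 6.** *Let $S_0,S_1$ be random vectors with finite $V_i=\mathrm E\,S_iS_i^\top$, and suppose that $e=S_1-S_0$ satisfies (4). For independent standard Gaussian $\varepsilon$,*
$$
\mathrm{KL}(S_1+\varepsilon\,\|\,S_0+\varepsilon)\le\tau\big(2+\log\det(I+2V_0+2V_1)\big).
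$$

**Proof.** Let $\varphi$ be smooth with compact support. For $0\le t\le1$, put
$$
X_t=S_0+te+\sqrt{(1+t)/2}\;\varepsilon,\qquad g_t(z)=\log\mathrm E\exp\varphi\big(z+\sqrt{(1-t)/2}\;\varepsilon\big).
$$
The heat equation gives $\partial_tg_t=-\frac14(\Delta g_t+|\nabla g_t|^2)$. By Gaussian integration by parts,
$$
\frac d{dt}\mathrm E\,g_t(X_t)=\mathrm E\Big[\langle\nabla g_t(X_t),e\rangle-\tfrac14|\nabla g_t(X_t)|^2\Big]\le\mathrm E\big|\mathrm E[e|X_t]\big|^2 .
$$
The noise in $X_t$ has variance at least $1/2$, and $S_0+te$ has second moment matrix at most $V_0+V_1$. By data processing, (3) and Proposition 2(a), the last expression is at most the asserted bound.

Now $\mathrm E\,g_1(X_1)=\mathrm E\,\varphi(S_1+\varepsilon)$, while Jensen's inequality gives $\mathrm E\,g_0(X_0)\le\log\mathrm E\exp\varphi(S_0+\varepsilon)$. Integrate in $t$, and take the supremum over $\varphi$ in the variational formula for relative entropy. ∎

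In the *continuous model* with weight $\mu$ we observe
$$
Y_m(g)=\langle x_m,g\rangle_\mu+W_m(g),\qquad g\in L^2(\mu),
$$
where the $W_m$ are independent Gaussian white noises on $L^2(\mu)$. The Le Cam distance between two models is the larger of the deficiencies of each relative to the other.

**Theorem 4.** *Let the design be quasi-uniform, and let $\mu,\mathscr E$ have the properties in Proposition 5. The Le Cam distance between (1) and the continuous model lies between $c\psi(N)$ and $C\psi(N)$. The lower bound holds for every weight $\mu\ge cN$.*

**Proof.** Let $\Pi=I-\mathscr E\mathscr E^*$. From $y_m$ and a fresh white noise $W_m'$, form $Y_m'=\mathscr Ey_m+\Pi W_m'$. This is the signal $\mathscr Ex_m(\mathbf t)$ observed in white noise.

By (10), the difference $e=x_m-\mathscr Ex_m(\mathbf t)$ satisfies (4) in $L^2(\mu)$ with $\tau=CN^{1-s}$. The second moment operators of the two signals are bounded by seven times the integral operator of $\mathcal G$, and by $7\mathscr ER_0\mathscr E^*$. The function $A\mapsto\log\det(I+A)$ is subadditive on positive operators. Propositions 1 and 6 thus bound the relative entropy by $C\tau D$ on each finite-dimensional projection, and therefore in the limit.

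Summing over the curves and applying Pinsker's inequality, we get
$$
\|\mathrm{law}(Y)-\mathrm{law}(Y')\|_{\mathrm{TV}}\le C\psi(N). \tag{11}
$$
Since $\mathscr E^*Y_m'=y_m$, this bounds both deficiencies.

For the lower bound, use the eigenfunctions for the weight $\mu$. The span of $f_{D+1},\dots,f_{3N}$ contains $D$ functions that are orthonormal in $L^2(\mu)$ and vanish at all design points. Use them in the second sum of (5), with $n=D$, $V=I$ and $b=\frac12(\lambda_{3N}\wedge1)\ge cN^{1-s}$. The laws belong to $\mathcal P_G$ as before, and the law of the discrete data does not depend on $t$.

Apply Proposition 4 to the $2D$ corresponding coordinates of $Y_m$, with a constant statistic, the scalar $\theta=1$, $\alpha=1$ and $\varrho^2=\kappa^2D\ge cN^{1-s}D$. It shows that any reconstruction of these coordinates from the discrete data has error at least $c\psi(N)$. ∎

## 5. Approximative likelihood inference

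Let $\pi\in\mathcal P_G$, and let $\mathscr C$ be its covariance operator on $L^2(\mu)$. We approximate the density $p$ of one observed curve by $q=(2\pi)^{-N/2}\exp(-\ell/2)$, where
$$
\ell(y)=\log\det(I+\mathscr C)+\big\langle\mathscr Ey,(I+\mathscr C)^{-1}\mathscr Ey\big\rangle_\mu-\operatorname{tr}(\Pi\mathscr C\Pi). \tag{12}
$$
If the law has precision operator $\mathscr L$, then $(I+\mathscr C)^{-1}=I-(I+\mu^{-1}\mathscr L)^{-1}$. The first two terms thus involve a Fredholm determinant and a boundary value problem of the kind used in [12]. The third term is the bias correction. Formula (12) uses the isometric embedding, so it is a variant of Markussen's approximation and not his piecewise linear algorithm itself.

**Theorem 5.** *Let the design be quasi-uniform, let $\mu,\mathscr E$ have the properties in Proposition 5, and suppose $\psi(N)<1$. Uniformly over $\mathcal P_G$,*
$$
\int\Big|\prod_{m=1}^Mq(y_m)-\prod_{m=1}^Mp(y_m)\Big|\,dy\le C\psi(N).
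$$

**Proof.** Gaussian integration gives
$$
\mathrm E\exp\big(-\tfrac12\|g-x\|_\mu^2\big)=\det(I+\mathscr C)^{-1/2}\exp\big(-\tfrac12\langle g,(I+\mathscr C)^{-1}g\rangle_\mu\big).
$$
Also $\|\mathscr Ey-x\|_\mu^2=|y-\mathscr E^*x|^2+\|\Pi x\|_\mu^2$. With $\varphi_N$ the standard normal density on $\mathbb R^N$, it follows that
$$
\prod_mq(y_m)=\mathrm E\Big[\exp(X)\prod_m\varphi_N(y_m-\mathscr E^*x_m)\Big],\qquad X=-\frac12\sum_m\big(\|\Pi x_m\|_\mu^2-\operatorname{tr}\Pi\mathscr C\Pi\big).
$$
Without the factor $\exp(X)$, this is the density of $\{\mathscr E^*Y_m\}_m$. By (11), that density is within $C\psi(N)$ of the exact one in $L^1$. The factor changes it by at most $\mathrm E|\exp(X)-1|$.

Let $b_j$ be the eigenvalues of $\Pi\mathscr C\Pi$. Since $\Pi x=\Pi(x-\mathscr Ex(\mathbf t))$, we have $b_j\le\min\{CN^{1-s},\lambda_j\}$. Proposition 1 then gives $M\sum_jb_j^2\le CMN^{1-s}D\le C\psi(N)^2$. Moreover $\mathrm E\exp(X)\ge1$, and
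$$
\log\mathrm E\exp(2X)=M\sum_j\big(b_j-\tfrac12\log(1+2b_j)\big)\le M\sum_jb_j^2 .
$$
Hence $\mathrm E(\exp(X)-1)^2\le C\psi(N)^2$. ∎

**Remark.** The $L^1$ distance does not increase under scaling, translation, mixing or marginalization. Theorem 5 therefore extends to the full mixed-effects model $y=\Gamma\beta+Zu+\sigma(x+\varepsilon)$ of [12], and to its restricted likelihood regarded as the density of the error contrasts. The bound is uniform in the design matrices, in $\beta$, in the law of the independent effect $u$, and in $\sigma>0$.

**Example.** Let $d=k=1$ and $t_n=(2n-1)/(2N)$. The weight $\mu=N$ and the piecewise constant embedding satisfy (10). For the Brownian motion with precision $-\lambda^2\partial_t^2$, the Fredholm determinant is $\cosh(\sqrt N/\lambda)$ [12]. On an interval of length $h$, the expected integrated squared deviation of this process from its average is $h^2/(6\lambda^2)$. The determinant term and the correction in (12) therefore add up to
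$$
\log\cosh\big(\sqrt N/\lambda\big)-\frac1{6\lambda^2}.
$$
Without the correction, the approximate density of one curve has total mass $\det(I+\Pi\mathscr C\Pi)^{-1/2}$. This tends to $\exp(-1/(12\lambda^2))$, so the error does not vanish as $N$ grows. With the correction, the $L^1$ error for $M<\sqrt N$ curves is $O(M^{1/2}N^{-1/4})$, uniformly for $\lambda$ bounded away from zero.

## References

1. Barnes, L.P., Han, Y. and Özgür, A. (2020). Lower bounds for learning distributions under communication constraints via Fisher information. *J. Mach. Learn. Res.* **21**.
2. Barnes, L.P. and Özgür, A. (2021). Fisher information and mutual information constraints. arXiv:2102.05802.
3. Birman, M.Sh. and Solomyak, M.Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sb.* **73**.
4. Bogachev, V.I., Röckner, M. and Shaposhnikov, S.V. (2016). Distances between transition probabilities of diffusions and applications to nonlinear Fokker–Planck–Kolmogorov equations. *J. Funct. Anal.* **271**.
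5. Brown, L.D. and Low, M.G. (1996). Asymptotic equivalence of nonparametric regression and white noise. *Ann. Statist.* **24**.
6. Brown, L.D. and Zhang, C.-H. (1998). Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. *Ann. Statist.* **26**.
7. Burt, D.R., Rasmussen, C.E. and van der Wilk, M. (2020). Convergence of sparse variational inference in Gaussian processes regression. *J. Mach. Learn. Res.* **21**.
8. Dupont, T. and Scott, R. (1980). Polynomial approximation of functions in Sobolev spaces. *Math. Comp.* **34**.
9. Hayashi, M. and Tan, V.Y.F. (2018). Minimum rates of approximate sufficient statistics. *IEEE Trans. Inform. Theory* **64**.
10. Holtz, S. (2018). Asymptotic efficiency for covariance estimation under noise and asynchronicity. arXiv:1809.02360.
11. Luschgy, H. and Pagès, G. (2004). Sharp asymptotics of the functional quantization problem for Gaussian processes. *Ann. Probab.* **32**.
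12. Markussen, B. (2013). Functional data analysis in an operator-based mixed-model framework. *Bernoulli* **19**, 1–17.
13. Olsen, N.L. (2020). Stochastic modelling of Gaussian processes by improper linear functionals. arXiv:2010.06968.
14. Ramsay, J.O. and Silverman, B.W. (2005). *Functional Data Analysis*, 2nd ed. Springer.
15. Reiß, M. (2008). Asymptotic equivalence for nonparametric regression with multivariate and random design. *Ann. Statist.* **36**.
16. Reiß, M. (2011). Asymptotic equivalence for inference on the volatility from noisy observations. *Ann. Statist.* **39**, 772–802.
17. Russo, D. and Zou, J. (2016). Controlling bias in adaptive data analysis using information theory. *Proc. AISTATS*.
18. Zhu, Y. and Lafferty, J. (2018). Quantized minimax estimation over Sobolev ellipsoids. *Inf. Inference* **7**.
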